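# Momentum Attains the Minimax Tracking Error in Time-Varying Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear, logistic and related regression models whose parameter moves by at most $K$ per step and is observed through mini-batches of size $b$ with noise level $\sigma$. For every covariance matrix $H$ of the covariates, the minimax long-run excess risk has order

$$\Big(\frac{\sigma^2K\tau}{b}\Big)^{2/3}+\Big(\frac{K\tau}{b}\Big)^2+K^2\|H\|,\qquad \tau=\operatorname{tr}H^{1/2},$$

truncated at a constant in the logistic case. Our main result is that a momentum method attains this order in every drift-to-noise regime, with no logarithmic loss. The method has scalar coefficients and stores $O(\log^2\kappa)$ vectors, where $\kappa$ is the condition number of $H$. In contrast, stochastic gradient descent and the heavy ball method, with or without Newton preconditioning, can miss the optimum by a power of the dimension. We also show that no time-invariant linear momentum rule driven by one gradient per step is optimal uniformly in $H$.

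**Keywords** Stochastic gradient descent · Momentum · Tracking · Logistic regression · Minimax risk

**Mathematics Subject Classification** 65K05 · 62L20 · 62C20

## 1 Introduction

### 1.1 Momentum in the Static Case

Stochastic Gradient Descent (SGD) is the standard way to fit a large model to a stream of data, because an update costs no more than reading the data. To minimize a function $\ell$ on $\mathbb R^d$, it computes an unbiased estimate $g_t$ of $\nabla\ell(x_t)$ and sets $x_{t+1}=x_t-\alpha g_t$. Adding Polyak's momentum [15] gives the Stochastic Heavy Ball (SHB) method

$$x_{t+1}=x_t-\alpha g_t+\gamma(x_t-x_{t-1}).\tag{1}$$

Whether momentum helps with noisy gradients is delicate even for least squares. Kidambi et al. [10] gave examples where SHB does not improve on SGD. Jain et al. [8] showed that a different momentum scheme does accelerate least squares. Chen, Ding and Fang [3] extended this to generalized linear models by solving inner least-squares problems in the geometry of the covariance.

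Longer memories have also been considered. Lucas et al. [12] proposed averaging heavy ball buffers with geometrically spaced damping. Yarotsky and Velikanov [21] and Yarotsky [20] analyzed general linear memories on quadratics, the latter through their transfer functions.

The known guarantees for these methods deteriorate with the conditioning of the problem. An algorithm that stores a $d\times d$ matrix has no such difficulty: it solves a noiseless Gaussian regression from $d$ samples.

### 1.2 Momentum in the Dynamic Case

Suppose now that the objective $\ell_t$ changes with time and that its minimizer $x_t^*$ moves by at most $K$ per step. Balancing lag against noise is a classical problem of adaptive filtering [1, 11]. Cutler et al. [4] gave non-asymptotic bounds for SGD. Sarkar et al. [17] proved minimax rates for a class described by a strong monotonicity constant and a total noise level; for slow drift, SGD already has the optimal order in that class. Xie et al. [19] obtained dynamic regret bounds for linear and logistic regression with adversarial data, using second-order methods.

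The evidence on momentum is mixed. Madden et al. [13] accelerate noiseless tracking by querying past objectives, and show that the heavy ball method can diverge when the curvature changes. Jin et al. [9] prove stability and tracking bounds for the momentum LMS filter. Sahu et al. [16] identify a lag penalty for the heavy ball and Nesterov methods.

Our starting point is the work of Bernardi, Lanconelli and Lauria [2]. They prove that, for a scalar quadratic and a fixed learning rate, momentum improves the tracking bound of SGD when drift dominates noise. They observe a similar effect numerically in mini-batch logistic regression, but leave nonquadratic objectives outside their theory. They also point out that momentum suited to the flat directions of an ill-conditioned problem may amplify noise in the steep ones, and they suggest Newton preconditioning as a remedy.

This raises the question of how well a drifting regression can be tracked at all, and whether momentum can reach that limit. We determine the limit for every covariance, batch size and drift-to-noise ratio, and we construct a momentum method that reaches it in nearly linear time and memory. Under drift, therefore, storing or even knowing the covariance matrix gains only a constant factor. We know of no earlier result of this kind, even for least squares.

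## 2 Statement of the Main Results

We write $\|x\|_H^2=x^\top Hx$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

At each time $t\ge0$ the algorithm chooses $x_t$ and then receives pairs $(z_{t,r},y_{t,r})$, $r=1,\dots,b$. Let $\mathcal F_t$ be generated by the earlier batches and by $x_0^*,\dots,x_t^*$. Given $\mathcal F_t$, the pairs are independent copies of a pair $(z,y)$ with

$$\mathbb E[y\mid z,\mathcal F_t]=s(z^\top x_t^*),$$

where $s$ is an increasing link function. With $\Psi'=s$, the convex objective

$$\ell_t(x)=\mathbb E\big[\Psi(z^\top x)-y\,z^\top x\mid\mathcal F_t\big]$$

is minimized at $x_t^*$.

**Assumption 2.1 (Drift)** The point $x_0^*$ is deterministic and $\|x_{t+1}^*-x_t^*\|\le K$ for all $t$. The path may depend on past data.

**Assumption 2.2 (Covariates)** The law of $z$ is fixed, $H=\mathbb E[zz^\top]$ is positive definite, and $\mathbb E(z^\top v)^4\le\chi\|v\|_H^4$ for all $v$.

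**Assumption 2.3 (Link)** One of the following holds.

(I) We have $0<m\le s'\le1$ and $\operatorname{Var}(y\mid z,\mathcal F_t)\le\sigma^2$. In this case set $\rho=\infty$.

(II) We have $s(a)=1/(1+e^{-a})$, $y\in\{0,1\}$, and $\|x_t^*\|_H\le R$ for some $R\ge1$. In this case set $\sigma=\rho=1$ and $m=s'(2R\sqrt\chi+1)/(16\chi)$.

Centered Gaussian covariates have $\chi=3$. The scalar model of [2] is case (I) with $z=1$ and $s(a)=a$, and its logistic experiment falls under case (II).

Let $L=\lambda_1\ge\dots\ge\lambda_d=\mu$ be the eigenvalues of $H$, and put $\kappa=L/\mu$ and $\tau=\sum_i\sqrt{\lambda_i}$. We measure the tracking error by

$$\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\big[\ell_t(x_t)-\ell_t(x_t^*)\big],\qquad \mathcal E^*=\sup\,\limsup_{T\to\infty}\mathcal E_T,$$

where the supremum is over the admissible paths and label distributions. Define

$$\Phi(\tau)=\Big(\frac{\sigma^2K\tau}{b}\Big)^{2/3}+\Big(\frac{K\tau}{b}\Big)^2+K^2L .$$

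We now describe the method. It uses the stochastic gradient and products with the sample covariance,

$$g_t=\frac1b\sum_r\big(s(z_{t,r}^\top x_t)-y_{t,r}\big)z_{t,r},\qquad \hat H_tv=\frac1b\sum_r(z_{t,r}^\top v)z_{t,r}.$$

Sequences vanish at negative times and $u$ denotes the delay, $(ua)_t=a_{t-1}$. A *filter* is a real rational function $Q(u)=\sum_{n\ge0}Q_nu^n$, acting by $(Qa)_t=\sum_nQ_na_{t-n}$. It is *stable* if it has no pole in the closed unit disc.

Fix $h>0$ and let $J=\lceil\log_4\kappa\rceil$. For $0\le j\le J$ set

$$\nu_j=4^{-j}L,\qquad \delta_j=h\sqrt{\nu_j},\qquad \gamma_j=1-\delta_j,$$

$$M_j=\frac{u}{(1-u)(1-\gamma_ju)},\qquad E_j=\frac{\delta_j}{1-\gamma_ju},\qquad F_j=1-(1-E_j)^2 .$$

The relation $x=-\alpha M_jg$ is the heavy ball method (1) with momentum $\gamma_j$. The filter $E_j$ is an exponential moving average, and $F_j$ is its lag-corrected version.

For $0\le k\le J$ put $Q_{k,-1}=1$, $Q_{kj}=E_j$ for $0\le j<k$, and $Q_{kk}=0$. For $0\le j\le k$, writing $Q=Q_{k,j-1}$ and $\tilde Q=Q_{kj}$, define

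$$B_{kj}=Q-\tilde Q,\qquad A_{kj}=3(Q+\tilde Q)-2(Q^2+Q\tilde Q+\tilde Q^2).$$

With $\psi(a)=3a^2-2a^3$ we have $B_{kj}A_{kj}=\psi(Q)-\psi(\tilde Q)$. The sum over $j$ telescopes, so

$$\sum_{j=0}^kB_{kj}A_{kj}=1.\tag{2}$$

Finally, choose numbers

$$\hat\tau_j\ \ge\sum_{i:\ \nu_j/2\le\lambda_i<4\nu_j}\sqrt{\lambda_i},\qquad 0\le j\le J,\tag{3}$$

and set

$$\hat\tau=\sum_j\hat\tau_j,\qquad p_{kj}=\frac{\hat\tau_j}{2\hat\tau}+\frac1{4(1+k-j)^2},\qquad C_k=h^2\sum_{j=0}^kp_{kj}M_j .$$

Note that $\sum_{j\le k}p_{kj}\le1$. Each eigenvalue lies in one or two of the bands in (3). Hence $\hat\tau\ge\tau$, and equality in (3) gives $\hat\tau\le2\tau$.

The method starts from $x_0=0$ and keeps auxiliary sequences $w^0,\dots,w^J$:

$$\begin{cases}
r^k=\displaystyle\sum_{j=0}^kB_{kj}\big(\hat H\cdot A_{kj}w^k\big)+\nu_kw^k-F_kg,\\[2mm]
w^k=-C_k\,r^k,\\[1mm]
x_{t+1}=x_t-\beta\displaystyle\sum_{k=0}^J\delta_kw^k_t .
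\end{cases}\tag{4}$$

Here $(\hat H\cdot a)_t=\hat H_ta_t$. The filter $C_k$ contains a delay, so the recursion is explicit and $w_t^k$ is $\mathcal F_t$-measurable. Each of $M_j$, $F_k$, $A_{kj}$ and $B_{kj}$ has order at most four. The method therefore stores $O((J+1)^2)$ vectors and takes $O(bd(J+1)^2)$ operations per step.

Our first theorem bounds its error. The proof is in Sect. 4.

**Theorem 2.1** *There are absolute constants $\beta,c_0\in(0,1/4]$ with the following property. Under Assumptions 2.1–2.3, suppose that*

$$h\le h_0:=c_0\min\Big\{\frac1{\sqrt L},\frac{mb}{\chi\hat\tau}\Big\}\qquad\text{and}\qquad K\le c_0m\rho h.\tag{5}$$

*Then, for every $T\ge1$, the method (4) satisfies*

$$\mathcal E_T\lesssim\sigma^2\,\frac{h\tau}{b}+\frac{K^2}{mh^2}+\frac{\|x_0^*\|_{H^{1/2}}^2}{hT}.\tag{6}$$

The second condition in (5) is void in case (I). The next theorem, proved in Sect. 5, applies to arbitrary randomized algorithms, including those that know the law of $z$ and store all the data.

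**Theorem 2.2** *Fix $K>0$, a covariate law as in Assumption 2.2 and a link as in Assumption 2.3. In case (I), let the labels have additive $N(0,\sigma^2)$ noise. For every algorithm there is a deterministic admissible path with*

$$\limsup_{T\to\infty}\mathcal E_T\gtrsim m\min\{\Phi(\tau),\rho^2\}.$$

Together, the two theorems identify the minimax error.

**Corollary 2.1** *Let $K>0$. Up to factors depending only on $m$, $\chi$ and, in case (II), $R$, the infimum of $\mathcal E^*$ over all algorithms is $\min\{\Phi(\tau),\rho^2\}$. The method (4), with equality in (3), attains this order. The only exception is case (II) with $\Phi(\tau)$ above a constant, where the estimate $x_t=0$ already attains it.*

*Proof* Take $h=\min\{h_0,(K^2b/(\sigma^2\tau))^{1/3}\}$. The first two terms of (6) are then at most a constant, depending on $m$ and $\chi$, times

$$\Big(\frac{\sigma^2K\tau}{b}\Big)^{2/3}+\Big(\frac{K\hat\tau}{b}\Big)^2+K^2L,\tag{7}$$

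which is at most $4\Phi(\tau)$. If the second condition in (5) fails, we are in case (II) and $K/h>c_0m$, so $\Phi(\tau)$ is bounded below. In case (II) the estimate $x_t=0$ always has excess risk at most $R^2/8$. The lower bound is Theorem 2.2. $\square$

For instance, logistic regression with one sample per step has minimax error of order $\min\{1,(K\operatorname{tr}H^{1/2})^{2/3}\}$.

**Remark 2.1** The method uses no information about the eigenvectors of $H$. If the band sums in (3) are also unknown, one may take $\hat\tau_j=\tau$ for all $j$. By (7), this costs a factor $(J+1)^2$ in the middle term of $\Phi$ and nothing in the other two.

**Remark 2.2** Take $K=\sigma=0$ and $b=1$ in case (I), with equality in (3). By (6) and convexity, averaging the iterates halves the mean squared $H$-distance to the optimum after $O(\chi\tau/(m^2\sqrt\mu))$ samples. For Gaussian least squares the corresponding quantity in [8] is $\sqrt{d\operatorname{tr}H/\mu}$, which is at least $\tau/\sqrt\mu$ and can be much larger.

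### 2.1 Interpretation of the Bound

The following informal account explains the design; the proofs do not rely on it.

If direction $i$ forgets at rate $a_i$, the lag costs about $K^2\max_i\lambda_i/a_i^2$ and the noise about $\sigma^2\sum_ia_i/b$. The best rates are $a_i\propto\sqrt{\lambda_i}$, which corresponds to the preconditioner $H^{-1/2}$. This matrix is familiar as the optimal small gain for random-walk drift [1, 11] and from full-matrix AdaGrad [5]. The difficulty is to apply it without storing it, quickly enough to follow the target, and without adding noise.

As in resolvent quadratures for matrix functions [7], we use the fact that $\sum_k\sqrt{\nu_k}(H+\nu_k)^{-1}$ is comparable to $H^{-1/2}$. The sequence $w^k$ tracks $(H+\nu_k)^{-1}g$. As in [3], this inner problem is quadratic even when $\ell_t$ is not. We solve it with a weighted form of aggregated momentum [12]. Its damping $1-\gamma_j=\sqrt{h^2\nu_j}$ is of the same order as in the special choice $\gamma=(1-\sqrt\alpha)^2$ of [2], applied at the curvature $\nu_j$.

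Such a mixture is only weakly damped at most frequencies, so it amplifies the noise in $\hat H_tw^k_t$. We therefore split $w^k$ into frequency bands before multiplying by $\hat H_t$, and filter each band again afterwards. Filter banks are standard in adaptive filtering [6]; here they serve to reduce variance. By (2) the mean dynamics do not change, but the noise created by one band now mostly excites nearby bands. This is what removes the logarithmic loss.

### 2.2 Scope and Limitations

Our criterion is the time-averaged excess risk of a one-step prediction. This differs from [2], which bounds the error at individual times after the current observation has been used. The covariate law is fixed, although the Hessian of $\ell_t$ varies with $t$ and $x$. The tuning uses the problem constants, and we do not claim that the dependence on $m$, $\chi$ and $R$ is sharp.

## 3 Comparison with Classical Momentum Methods

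It is natural to ask whether a simpler method would do. The following theorem, proved in Sect. 6, shows that the usual candidates fail already on quadratics. All recursions start from zero.

**Theorem 3.1** *Let $z\sim N(0,H)$ and $y=z^\top x_t^*+N(0,\sigma^2)$, with $\sigma,K>0$.*

*(a) For all $\alpha>0$ and $\gamma\in[0,1)$, the method (1) has $\mathcal E^*\gtrsim\Phi(\operatorname{tr}H/\sqrt\mu)$. If $g_t$ is replaced by the Newton direction $H^{-1}g_t$, then $\mathcal E^*\gtrsim\Phi(d\sqrt L)$.*

*(b) Fix $\mu$, $L$ and $\bar\tau$ with $\kappa\ge16$ and $\bar\tau\ge6\sqrt L$. For every method $x=-Cg$, where $C$ is a filter with $C(0)=0$, there is a matrix $H$ with extreme eigenvalues $\mu,L$ and $\operatorname{tr}H^{1/2}\le\bar\tau$ for which $\mathcal E^*\gtrsim\Phi(\bar\tau\log^2\kappa)$.*

For example, let $\lambda_i=i^{-2}$ and $b=1$, so that $\tau\le1+\log d$. Under their best tuning, SGD, SHB and their Newton versions exceed the minimax error by a factor of order at least $(d/\log d)^{2/3}$. When $\sigma/K$ is small, the factor is at least of order $(d/\log d)^2$.

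Part (b) allows any finite number of momentum buffers. Given the same information $(\mu,L,\bar\tau)$, the method (4) has no logarithm in the noise term, by Remark 2.1.

## 4 Proof of Theorem 2.1

The proof has six steps. We use coordinates in an orthonormal eigenbasis of $H$ and fix $T$. For scalar and vector sequences, respectively, put

$$\|a\|_T^2=\frac1T\sum_{t<T}\mathbb E\,a_t^2,\qquad \|a\|_{T,H}^2=\frac1T\sum_{t<T}\mathbb E\|a_t\|_H^2 .$$

All such quantities below are finite, by induction on $t$ and Assumption 2.2.

### 4.1 Step One

We first collect the properties of the model. Let $e_t=x_t-x_t^*$, $G_t=\nabla\ell_t(x_t)$ and $D_t=G_t^\top e_t$. Convexity gives $\ell_t(x_t)-\ell_t(x_t^*)\le D_t$, so it suffices to bound

$$\bar D=\frac1T\sum_{t<T}\mathbb ED_t .$$

We claim that

$$\|G_t\|_{H^{-1}}^2\le D_t,\qquad D_t\ge m\min\{\|e_t\|_H^2,\ \rho\|e_t\|_H\}.\tag{8}$$

Condition on $\mathcal F_t$ and put $Z=z^\top e_t$ and $\Delta=s(z^\top x_t)-s(z^\top x_t^*)$. Then $G_t=\mathbb E[\Delta z]$ and $D_t=\mathbb E[\Delta Z]\ge\mathbb E\Delta^2$. The Cauchy–Schwarz inequality gives the first claim.

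The second claim is immediate in case (I). In case (II), the Paley–Zygmund and Chebyshev inequalities give

$$\mathbb P\big(|Z|\ge\|e_t\|_H/2\big)\ge\frac9{16\chi},\qquad \mathbb P\big(|z^\top x_t^*|>2R\sqrt\chi\big)\le\frac1{4\chi}.$$

Thus, with probability at least $1/(4\chi)$,

$$\Delta Z\ge s'(2R\sqrt\chi+1)\min\{Z^2,|Z|\}\ge\tfrac14s'(2R\sqrt\chi+1)\min\{\|e_t\|_H^2,\|e_t\|_H\}.$$

Since $\Delta Z\ge0$ always, (8) follows.

Next define the martingale differences

$$\varepsilon_t=g_t-G_t,\qquad \zeta_t^{kj}=(\hat H_t-H)(A_{kj}w^k)_t,$$

and set $\Sigma^2=\sigma^2+\chi\bar D/m$ and $a_{kj}=\|A_{kj}w^k\|_{T,H}$. Their $i$th coordinates satisfy

$$\|\varepsilon_i\|_T^2\le\frac{\lambda_i\Sigma^2}b,\qquad \|\zeta_i^{kj}\|_T^2\le\frac{\lambda_i\chi a_{kj}^2}{b}.\tag{9}$$

Indeed, $\mathbb E[z_i^2(z^\top v)^2]\le\chi\lambda_i\|v\|_H^2$ for every $v$. This gives the second bound, and together with (8) it gives the first in case (I). In case (II) the first bound follows from $|s-y|\le1$.

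For functions on the unit circle, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to normalized arc length. Stable filters satisfy

$$\sum_j\|Q_ja\|_T^2\le\Big\|\sum_j|Q_j|^2\Big\|_\infty\|a\|_T^2\tag{10}$$

for every sequence $a$, by Parseval's identity applied to $a$ truncated at time $T$. If $a$ is a martingale difference sequence, orthogonality gives

$$\|Qa\|_T\le\|Q\|_2\|a\|_T.\tag{11}$$

On the circle we write $u=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, and $\xi=|1-u|\asymp|\theta|$. We will often use

$$|1-\gamma_ju|^2=\delta_j^2+\gamma_j\xi^2\ge\xi^2/4,\qquad \|\min\{1,\delta/\xi\}\|_2^2\lesssim\delta .$$

### 4.2 Step Two

Fix an eigenvalue $\lambda$ and a level $k$. Put $\Lambda=\lambda+\nu_k$ and $\omega=h\sqrt\Lambda\le1/2$. Let $l\in\{0,\dots,k\}$ be determined by $\nu_l\le\Lambda<4\nu_l$, so that $\omega/2<\delta_l\le\omega$. Write $p=p_{kl}$ and

$$S=\frac1{1+\Lambda C_k},\qquad W=1-S,\qquad U=\frac S{1-u}.$$

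**Lemma 4.1** *The filters $S$, $W$ and $U$ are stable, and*

$$\|U\|_\infty\lesssim\frac1{p\omega},\qquad\|U\|_2^2\lesssim\frac1{p\omega},\qquad\|W\|_2^2\lesssim\frac\omega p,\qquad\|\xi W\|_2^2\lesssim\frac{\omega^3}p .$$

*Proof* We have $1/M_j=u^{-1}+\gamma_ju-1-\gamma_j$, whose imaginary part is $-(|u|^{-2}-\gamma_j)\operatorname{Im}u$. Hence $\operatorname{Im}C_k$ has the sign of $\operatorname{Im}u$ in the closed disc, and $1+\Lambda C_k$ has no nonreal zero there. On $[0,1)$ we have $C_k\ge0$, and on $[-1,0]$ we have $\Lambda|C_k|\le\omega^2/2<1$. At $u=1$ the function $C_k$ has a pole, so $S(1)=0$. This proves stability.

On the circle, $\Lambda|C_k|\le2\omega^2/\xi^2$. Therefore

$$|U|\le2/\xi\quad\text{and}\quad|W|\le4\omega^2/\xi^2\qquad\text{when }\xi\ge2\omega.\tag{12}$$

Now let $\theta>0$ and $\xi\le2\omega$. Then $\sin\theta\ge\sqrt3\,\xi/2$. Keeping only the term $j=l$ gives

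$$\Lambda\operatorname{Im}C_k\ge\frac{\omega^2p\,\delta_l\sin\theta}{\xi^2(\delta_l^2+\gamma_l\xi^2)}\ge\frac{p\omega}{12\,\xi}.\tag{13}$$

So $|U|\le12/(p\omega)$ on this arc. With (12) and conjugate symmetry, this proves the first bound.

For every $n\ge1$ we have $\int_0^\pi\sin(n\theta)\cot(\theta/2)\,d\theta=\pi$. Since $W(0)=0$ and $W(1)=1$, it follows that

$$\int_0^\pi\operatorname{Im}W(e^{\mathrm i\theta})\cot(\theta/2)\,d\theta=\pi .$$

The integrand is nonnegative, because $\operatorname{Im}W=|S|^2\Lambda\operatorname{Im}C_k$. Where $\xi\le2\omega$ we have $\cot(\theta/2)\ge1/\xi$, so by (13) the integrand is at least $p\omega|U|^2/12$. With (12), this proves the second bound.

Finally, $|W|\le1+2\omega|U|$ on the arc $\xi\le2\omega$, whose length is $\lesssim\omega$. This and (12) give the last two bounds. $\square$

Since $p\ge1/(4(1+k-l)^2)$, we also have

$$\frac{\delta_k}{p\omega}\le4(1+k-l)^2\,2^{-(k-l)}\lesssim\Big(\frac{\nu_k}\Lambda\Big)^{1/4}\le1.\tag{14}$$

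### 4.3 Step Three

We now estimate the remaining filters. On the circle,

$$|E_j|\le\min\{1,2\delta_j/\xi\},\qquad|1-E_j|\le\min\{1,\xi/\delta_j\},\qquad|F_j|\le2|E_j|.$$

The value of $A_{kj}$ is the average of $\psi'(a)=6a(1-a)$ over the segment joining $Q_{k,j-1}$ to $Q_{kj}$. Hence

$$|A_{kj}|+|B_{kj}|\lesssim\begin{cases}1&\text{for all }j,\\ \delta_j/\xi&\text{if }j\ge1,\\ \xi/\delta_j&\text{if }j<k.\end{cases}\tag{15}$$

Summing geometric series gives

$$\sum_{j=0}^k\big(|A_{kj}|^2+|B_{kj}|^2\big)\lesssim1.\tag{16}$$

Suppose that a filter satisfies $|Q|\lesssim\min\{1,\delta/\xi\}$. From $|W|\le1+\xi|U|$ and Lemma 4.1 we get

$$\|WQ\|_\infty\lesssim1+\frac\delta{p\omega},\qquad\|WQ\|_2^2\lesssim\delta\Big(1+\frac\delta{p\omega}\Big).\tag{17}$$

We conclude that

$$\|WF_k\|_\infty\lesssim1,\qquad\|WF_k\|_2^2\lesssim\omega,\qquad\|WB_{kj}\|_2^2\lesssim\frac\omega p\,2^{-|j-l|}.\tag{18}$$

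The first two bounds follow from (17), (14) and $\delta_k\le\omega$. For the third, use (17) with $\delta=\delta_j\le2^{l-j}\omega$ when $j>l$. When $j=l$, use the bound on $\|W\|_2$. When $j<l$, use $|B_{kj}|\lesssim\xi/\delta_j$ and the bound on $\|\xi W\|_2$.

### 4.4 Step Four

We show that the auxiliary sequences create no more noise than the gradients do. By (2),

$$r^k=(H+\nu_k)w^k+\sum_jB_{kj}\zeta^{kj}-F_kg .$$

Solving $w^k=-C_kr^k$ in coordinate $i$, with the notation of Step Two for $\lambda=\lambda_i$, gives

$$w_i^k=\frac W\Lambda\Big(F_kG_i+F_k\varepsilon_i-\sum_jB_{kj}\zeta_i^{kj}\Big).\tag{19}$$

Apply the triangle inequality, using (10) for the first term and (11) for the others. No independence between the terms is needed. By (18) and Cauchy–Schwarz,

$$\Big(\sum_j\|WB_{kj}\|_2\,a_{kj}\Big)^2\lesssim\frac\omega p\sum_j2^{-|j-l|/2}a_{kj}^2 .$$

Using (9), (18) and $\lambda_i^2\omega/\Lambda^2\le h\sqrt{\lambda_i}$, we obtain

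$$\lambda_i\|w_i^k\|_T^2\lesssim\frac{\|G_i\|_T^2}{\lambda_i}+\frac{h\sqrt{\lambda_i}}b\Big(\Sigma^2+\frac\chi{p_{kl}}\sum_j2^{-|j-l|/2}a_{kj}^2\Big).\tag{20}$$

Group the indices $i$ according to the value of $l$. In each group,

$$\sum_i\frac{\sqrt{\lambda_i}}{p_{kl}}\le4\hat\tau .$$

For $l=k$ this follows from $p_{kk}\ge1/4$. For $l<k$, the eigenvalues of the group lie in $[3\nu_l/4,4\nu_l)$, so it follows from (3) and $p_{kl}\ge\hat\tau_l/(2\hat\tau)$.

By (10) and (16), $\sum_ja_{kj}^2\lesssim\|w^k\|_{T,H}^2$. Summing (20) over $i$ and using (8) therefore gives

$$\|w^k\|_{T,H}^2\lesssim\bar D+\frac{h\tau}b\Sigma^2+\frac{\chi h\hat\tau}b\|w^k\|_{T,H}^2 .$$

By (5), the last term can be absorbed when $c_0$ is small. Since $\chi\bar D\le\Sigma^2$ and $\chi h\tau/b\le1$, we find $\chi\sum_ja_{kj}^2\lesssim\Sigma^2$. Thus (9) yields

$$\sum_j\|\zeta_i^{kj}\|_T^2\lesssim\frac{\lambda_i\Sigma^2}b\qquad\text{for all }i,k.\tag{21}$$

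### 4.5 Step Five

Following the perturbed-iterate technique [14], we compare $x_t$ with the sequence defined by $v_0=0$ and

$$v_{t+1}=v_t-\beta\sum_k\delta_k(H+\nu_k)^{-1}\big(g_t-\zeta_t^{kk}\big).\tag{22}$$

Fix $\lambda=\lambda_i$, and write $\Lambda_k,W_k,U_k$ to show the dependence on $k$. By (4) and (19), the coordinate sequences satisfy

$$x_i-v_i=\beta u\sum_k\frac{\delta_k}{\Lambda_k}\Big(X_kg_i+\sum_jY_{kj}\zeta_i^{kj}\Big),\tag{23}$$

where

$$X_k=\frac{1-W_kF_k}{1-u}=\frac{(1-E_k)^2}{1-u}+F_kU_k,$$

$$Y_{kj}=\frac{W_kB_{kj}-\mathbf 1_{j=k}}{1-u}=\frac{B_{kj}-\mathbf 1_{j=k}}{1-u}-B_{kj}U_k .$$

These filters are stable. Lemma 4.1 and (14) give

$$\delta_k|X_k|\lesssim\min\{\xi/\delta_k,\ \delta_k/\xi\}+(\nu_k/\Lambda_k)^{1/4}.$$

Moreover, $(\lambda/\Lambda_k)(\nu_k/\Lambda_k)^{1/4}\le\min\{\lambda/\nu_k,(\nu_k/\lambda)^{1/4}\}$. Summing geometric series, we get

$$\Big\|\sum_k\frac{\lambda\delta_k}{\Lambda_k}X_k\Big\|_\infty\lesssim1.\tag{24}$$

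The first summand of $X_k$ has modulus at most $\min\{1/\delta_k,1/\xi\}$, and that of $Y_{kj}$ has modulus $\lesssim\min\{1/\delta_j,1/\xi\}$. Also $\|U_k\|_2^2\lesssim1/\delta_k$, by Lemma 4.1 and (14). With (16), this gives

$$\|X_k\|_2^2+\sum_{j\le k}\|Y_{kj}\|_2^2\lesssim\sum_{j\le k}\frac1{\delta_j}\lesssim\frac1{\delta_k}.\tag{25}$$

Write $g_i=G_i+\varepsilon_i$ in (23). We use (10) and (24) for $G_i$. For the noise terms we use (11), (9), (21), (25) and Cauchy–Schwarz in $j$. The result is

$$\sqrt\lambda\,\|x_i-v_i\|_T\lesssim\beta\frac{\|G_i\|_T}{\sqrt\lambda}+\frac{\beta\Sigma}{\sqrt b}\sum_k\frac{\lambda\sqrt{\delta_k}}{\lambda+\nu_k}.$$

The last sum is $\lesssim\sqrt h\,\lambda^{1/4}$. Squaring and summing over $i$, we obtain

$$\|x-v\|_{T,H}^2\lesssim\beta^2\Big(\bar D+\frac{h\tau}b\Sigma^2\Big).\tag{26}$$

### 4.6 Step Six

Let $\alpha=\beta h$ and $P=\sum_k\sqrt{\nu_k}(H+\nu_k)^{-1}$. The eigenvalues of $P$ are $\asymp\lambda_i^{-1/2}$. The upper bound comes from two geometric series, and the lower bound from the term with $\nu_k\le\lambda_i<4\nu_k$.

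Equation (22) reads

$$v_{t+1}=v_t-\alpha P(G_t+\eta_t),$$

where $\eta_i$ is a fixed convex combination of the sequences $\varepsilon_i-\zeta_i^{kk}$. Thus $\eta$ is a martingale difference sequence, and $\|\eta_i\|_T^2\lesssim\lambda_i\Sigma^2/b$ by (9) and (21).

Put $q_t=v_t-x_t^*$ and $V_t=\|q_t\|_{P^{-1}}^2/(2\alpha)$. Expanding the square and using Assumption 2.1,

$$V_{t+1}-V_t\le-q_t^\top(G_t+\eta_t)+\frac K\alpha\|P^{-1}q_t\|+\alpha\|G_t+\eta_t\|_P^2+\frac{K^2}\alpha\|P^{-1}\|.\tag{27}$$

We have $\mathbb E[q_t^\top\eta_t]=0$. By (8),

$$-q_t^\top G_t\le-D_t+\|x_t-v_t\|_H\sqrt{D_t},$$

$$\|P^{-1}q_t\|\lesssim\|q_t\|_H\le\|x_t-v_t\|_H+\sqrt{D_t/m}+\frac{D_t}{m\rho}.$$

Since $\alpha\sqrt L\le\beta$, we also have $\alpha\|G_t\|_P^2\lesssim\beta D_t$, and the last term of (27) is $\lesssim K^2/\alpha^2$. The time average of $\alpha\,\mathbb E\|\eta_t\|_P^2$ is $\lesssim h\tau\Sigma^2/b$.

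Take expectations in (27), average over $t<T$, and discard $V_T\ge0$. Young's inequality, (26) and the definition of $\Sigma$ give

$$\bar D\lesssim\frac{V_0}T+\frac{K^2}{m\alpha^2}+\frac{h\tau\sigma^2}b+\Big(\beta+\frac{\chi h\tau}{mb}+\frac K{m\rho\beta h}\Big)\bar D .$$

The implied constant does not depend on $\beta$ or $c_0$. By (5), the bracket is at most $\beta+c_0+c_0/\beta$. Choosing first $\beta$ and then $c_0$ small enough, we absorb the last term. Since $V_0\lesssim\|x_0^*\|^2_{H^{1/2}}/\alpha$, this proves (6). $\square$

## 5 Proof of Theorem 2.2

We divide the proof into three steps and write $\Phi=\Phi(\tau)$. In case (II), decrease $K$ if necessary so that $\Phi\le1/16$, with equality if a decrease was needed. This shrinks the class of paths and changes $\min\{\Phi,1\}$ by at most a constant factor.

### 5.1 Step One

We will construct a random path, independent of the covariates and the label noise, that stays in the ball $\|x\|_H\le2\sqrt\Phi$. In case (II) such a path respects the bound $R$.

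Let $\bar x_t$ be the projection of $x_t$ onto this ball in the $H$-norm. Inequality (8) holds at every point in place of $x_t$. Integrating it along the segment from $x_t^*$ to $x_t$ gives

$$\ell_t(x_t)-\ell_t(x_t^*)\ge\frac m2\min\{\|e_t\|_H^2,\rho\|e_t\|_H\}\ge\frac m2\|\bar x_t-x_t^*\|_H^2 .$$

It is therefore enough to show that, averaging also over the path,

$$\frac1T\sum_{t<T}\mathbb E\|\bar x_t-x_t^*\|_H^2\gtrsim\Phi\qquad\text{for infinitely many }T.\tag{28}$$

Indeed, the summands are uniformly bounded, so the reverse Fatou lemma then produces a deterministic path as in the theorem.

Set

$$c=\min\Big\{\Big(\frac{K^2b}{\sigma^2\tau}\Big)^{1/3},\ \frac{8b}\tau\Big\},$$

so that $K^2/c^2\le\Phi\lesssim K^2/c^2+K^2L$.

If $c\sqrt L>1$, let the first coordinate of $x_t^*$ be $\pm K/2$ with independent fair signs, and let the others vanish. The current sign is independent of $\bar x_t$. Each summand in (28) is then at least $K^2L/4\gtrsim\Phi$. From now on we assume $c\sqrt L\le1$.

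### 5.2 Step Two

Let $n_i=\lceil1/(c\sqrt{\lambda_i})\rceil\le2/(c\sqrt{\lambda_i})$. In coordinate $i$, divide time into blocks of length $2n_i$, and on block $q$ set

$$x^*_{2n_iq+t,\,i}=K_i\,\vartheta_{iq}\min\{t,2n_i-t\},\qquad0\le t<2n_i,$$

with coefficients $|\vartheta_{iq}|\le1$. Choose $K_i>0$ so that

$$\lambda_iK_i^2\sum_{t<2n_i}\min\{t,2n_i-t\}^2=w:=\frac{2K^2}{3c^3\tau}.$$

The sum is at least $2n_i^3/3$, so $K_i^2\le K^2\sqrt{\lambda_i}/\tau$. Hence $\sum_iK_i^2\le K^2$ and Assumption 2.1 holds. Also

$$\|x_t^*\|_H^2\le\sum_i\lambda_iK_i^2n_i^2\le4K^2/c^2\le4\Phi .$$

Let $T$ be a common multiple of the numbers $2n_i$. The first $T$ points of the path involve

$$N=\sum_i\frac T{2n_i}\ge\frac{Tc\tau}4$$

coefficients. The corresponding tents are orthogonal for the norm $(\sum_{t<T}\|\cdot\|_H^2)^{1/2}$, and each has squared norm $w$. Projecting $(\bar x_t)_{t<T}$ onto their span gives an estimator $\hat\vartheta$ with

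$$\sum_{t<T}\|\bar x_t-x_t^*\|_H^2\ge w\|\hat\vartheta-\vartheta\|^2 .$$

Since $wN/T\gtrsim K^2/c^2\gtrsim\Phi$, it remains to choose a law for $\vartheta$ under which $\mathbb E\|\hat\vartheta-\vartheta\|^2\gtrsim N$.

### 5.3 Step Three

Suppose first that $c^3=K^2b/(\sigma^2\tau)$, so that $w=2\sigma^2/(3b)$. We use Assouad's argument [18], with independent fair signs as coefficients.

In both models, the Kullback–Leibler divergence between single observations with parameters $x$ and $x'$ is at most $\|x-x'\|_H^2/(2\sigma^2)$. Flipping one sign therefore changes the law of all the data by a divergence of at most $2bw/\sigma^2=4/3$. By Pinsker's inequality, each sign is misidentified with probability at least $(1-\sqrt{2/3})/2$. This gives the required bound.

Suppose instead that $c=8b/\tau$, so that $n:=bT\le N/2$. Take the coefficients independent and uniform on $[-1,1]$, and condition on all covariates. The labels depend on $\vartheta$ only through $n$ linear forms. Hence they depend only on $\Pi\vartheta$, for some orthogonal projection $\Pi$ of rank $n$. It follows that

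$$\mathbb E\|\hat\vartheta-\vartheta\|^2\ge\mathbb E\big\|\vartheta-\mathbb E[\vartheta\mid\Pi\vartheta]\big\|^2=:(N-n)v .$$

The vector $\vartheta$ has differential entropy $N\log2$ and covariance $I/3$. The chain rule and the Gaussian maximum-entropy bound give

$$N\log2\le\frac n2\log\frac{2\pi e}3+\frac{N-n}2\log(2\pi ev).$$

The first term on the right is at most $(N/4)\log16=N\log2$. Thus $v\ge1/(2\pi e)$ and $(N-n)v\gtrsim N$. This proves (28). $\square$

## 6 Proof of Theorem 3.1

### 6.1 Step One

In eigencoordinates, every method in the theorem has the form $x_i=-C_ig_i$, for filters $C_i$ vanishing at $0$. Put

$$S_i=\frac1{1+\lambda_iC_i},\qquad W_i=1-S_i,\qquad U_i=\frac{S_i}{1-u},$$

$$\mathcal B=\max_i\sqrt{\lambda_i}\|U_i\|_\infty,\qquad\mathcal N=\sum_i\|W_i\|_2^2,$$

where the norms of an unstable filter are infinite. We claim that

$$\mathcal E^*<\infty\quad\Longrightarrow\quad\mathcal B,\mathcal N<\infty\ \text{ and }\ \mathcal E^*\gtrsim\Phi(\mathcal B\mathcal N).\tag{29}$$

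For a deterministic path, $e_i=-S_ix_i^*-W_i\varepsilon_i/\lambda_i$. The Gaussian fourth-moment formula gives $\mathbb E\varepsilon_{t,i}^2\ge\lambda_i(\sigma^2+\mathbb E\|e_t\|_H^2)/b$. Writing $W_{i,n}$ for the coefficients of $W_i$, we obtain

$$\mathbb E\|e_t\|_H^2\ge\sum_i\lambda_i(S_ix_i^*)_t^2+\frac1b\sum_{n=1}^t\sum_iW_{i,n}^2\big(\sigma^2+\mathbb E\|e_{t-n}\|_H^2\big).$$

Let $\underline{\mathcal E}\le2\mathcal E^*$ be the lower limit of the time averages of the left side. Truncating the sum over $n$, averaging, and then removing the truncation gives

$$\underline{\mathcal E}\ge\frac{\mathcal N}b(\sigma^2+\underline{\mathcal E}).$$

So $\mathcal N<b$ and $\mathcal E^*\gtrsim\sigma^2\mathcal N/b$. In particular each $W_i$ is stable, since a rational function with square-summable coefficients has no pole in the closed disc.

For $0<\theta<\pi$, take the path whose only nonzero coordinate is $x_{t,i}^*=(K/\xi)\sin(\theta t)$. It is admissible, and the time average of $\lambda_i(S_ix_i^*)_t^2$ tends to $\lambda_iK^2|U_i(e^{\mathrm i\theta})|^2/2$. Hence

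$$\mathcal E^*\gtrsim K^2\mathcal B^2+\sigma^2\mathcal N/b .$$

The right side dominates the first term of $\Phi(\mathcal B\mathcal N)$ by the weighted arithmetic–geometric mean inequality. It dominates the second because $\mathcal N<b$, and the third because $U_i(0)=1$ implies $\mathcal B\ge\sqrt L$. This proves (29).

### 6.2 Step Two

For part (a), let $a_i=\alpha\lambda_i$ for the plain method and $a_i=\alpha$ for its Newton version. When the recursion is stable, the AR(2) variance formula (see [2, Sect. 2.1]) gives

$$\|W_i\|_2^2=\frac{a_i(1+\gamma)}{(1-\gamma)(2+2\gamma-a_i)}\ge\frac{a_i}{2(1-\gamma)} .$$

Also $U_i(1)=(1-\gamma)/a_i$. Thus $\mathcal B\mathcal N$ is at least $\operatorname{tr}H/(2\sqrt\mu)$ in the first case and $d\sqrt L/2$ in the second. Part (a) follows from (29).

### 6.3 Step Three

For part (b), define $S_\lambda,W_\lambda,U_\lambda$ as above for each $\lambda\in[\mu,L]$. By (29) we may assume that they are all stable. Set

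$$A=\sup_\lambda\frac{\|W_\lambda\|_2^2}{\sqrt\lambda},\qquad B=\sup_\lambda\sqrt\lambda\,\|U_\lambda\|_\infty\ge\sqrt L .$$

By continuity the suprema are attained, say at $\lambda_A$ and $\lambda_B$. Let $H$ have the eigenvalues $\mu$, $L$, $\lambda_B$ and $\lfloor\bar\tau/(2\sqrt{\lambda_A})\rfloor$ copies of $\lambda_A$. Then $\operatorname{tr}H^{1/2}\le\bar\tau$ and $\mathcal B\mathcal N\ge AB\bar\tau/4$. It suffices to prove that $AB\gtrsim\log^2\kappa$.

By stability, $C$ omits the interval $[-1/\mu,-1/L]$ on the closed disc. Therefore

$$F=\Big(\frac{1+LC}{1+\mu C}\Big)^{1/2}$$

is analytic there and has positive real part. We have

$$1+\lambda C=\frac{(L-\lambda)+(\lambda-\mu)F^2}{L-\mu F^2}.$$

At a given point of the circle, choose $\lambda$ so that $L-\lambda=(\lambda-\mu)|F|^2$. The numerator then has modulus $2\sqrt{(\lambda-\mu)(L-\lambda)}\operatorname{Re}F$. Since $|1+\lambda C|\ge\sqrt\lambda/(B\xi)$, we find

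$$\operatorname{Re}F\ge\frac{|L-\mu F^2|}{2B\xi\sqrt L}.$$

If $(\operatorname{Re}F)^2\le\kappa/2$, then $|L-\mu F^2|\ge L/2$. With $\theta_1=\sqrt L/(4B)\le1/4$, it follows that

$$\operatorname{Re}F(e^{\mathrm i\theta})\ge\theta_1/\theta\qquad\text{for }\theta_1\sqrt{2/\kappa}\le\theta\le\pi .$$

Put $\theta_0=\kappa^{-1/4}\theta_1$ and $r=1-\theta_0$. The Poisson kernel at $r$ is $\asymp\theta_0/(\theta_0^2+\theta^2)$. Applying Poisson's formula to $F$ and to $1/F$ gives

$$F(r)\gtrsim\frac{\theta_1}{\theta_0}\log\kappa,\qquad\int_{\theta_0}^{\theta_1}\frac{\operatorname{Re}(1/F)}{\theta^2}\,d\theta\lesssim\frac1{\theta_0F(r)}\lesssim\frac1{\theta_1\log\kappa}.$$

Since $\int_{\theta_0}^{\theta_1}d\theta/\theta=\frac14\log\kappa$, Cauchy–Schwarz yields

$$\int_{\theta_0}^{\theta_1}\frac{d\theta}{\operatorname{Re}(1/F)}\gtrsim\theta_1\log^3\kappa.\tag{30}$$

On the other hand, the Stieltjes transform of the arcsine law gives

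$$\frac1\pi\int_\mu^L\sqrt{\frac{\lambda-\mu}{L-\lambda}}\,\frac{d\lambda}{\lambda+1/C}=1-\frac1F .$$

Take imaginary parts, and use $W_\lambda=\lambda/(\lambda+1/C)$ and $F^{-2}=1-(L-\mu)/(L+1/C)$. We obtain

$$\frac1\pi\int_\mu^L\sqrt{\frac{\lambda-\mu}{L-\lambda}}\,\frac{|W_\lambda|^2}{\lambda^2}\,d\lambda=\frac{(L-\mu)|W_L|^2}{2L^2\operatorname{Re}(1/F)},$$

first for nonreal values of $C$ and then for all values by continuity.

For $0<\theta\le\theta_1$ we have $|S_L|\le B\theta/\sqrt L\le1/4$, so $|W_L|\ge3/4$. Integrating the identity over $[\theta_0,\theta_1]$ and using (30),

$$\frac{\log^3\kappa}{B\sqrt L}\lesssim A\int_\mu^L\frac{d\lambda}{\lambda\sqrt{L-\lambda}}\lesssim\frac{A\log\kappa}{\sqrt L}.$$

Hence $AB\gtrsim\log^2\kappa$, which proves part (b). $\square$

## References

1. Benveniste, A.: Design of adaptive algorithms for the tracking of time-varying systems. *Int. J. Adapt. Control Signal Process.* **1**, 3–29 (1987)
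2. Bernardi, E., Lanconelli, A., Lauria, C.S.A.: On the performance of stochastic gradient methods with momentum in time-varying regimes (2026)
3. Chen, Q., Ding, S., Fang, C.: Accelerating single-pass SGD for generalized linear prediction (2026). arXiv:2603.01951
4. Cutler, J., Drusvyatskiy, D., Harchaoui, Z.: Stochastic optimization under distributional drift. *J. Mach. Learn. Res.* **24**(147), 1–56 (2023)
5. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. *J. Mach. Learn. Res.* **12**, 2121–2159 (2011)
6. Gilloire, A., Vetterli, M.: Adaptive filtering in subbands with critical sampling: analysis, experiments, and application to acoustic echo cancellation. *IEEE Trans. Signal Process.* **40**(8), 1862–1875 (1992)
7. Hale, N., Higham, N.J., Trefethen, L.N.: Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.* **46**(5), 2505–2523 (2008)
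8. Jain, P., Kakade, S.M., Kidambi, R., Netrapalli, P., Sidford, A.: Accelerating stochastic gradient descent for least squares regression. In: *Conference on Learning Theory* (2018). arXiv:1704.08227
9. Jin, Y., Zheng, X., Guo, L.: Momentum LMS theory beyond stationarity: stability, tracking, and regret (2026). arXiv:2602.11995
10. Kidambi, R., Netrapalli, P., Jain, P., Kakade, S.: On the insufficiency of existing momentum schemes for stochastic optimization. In: *Information Theory and Applications Workshop* (2018)
11. Ljung, L., Gunnarsson, S.: Adaptation and tracking in system identification—a survey. *Automatica* **26**(1), 7–21 (1990)
12. Lucas, J., Sun, S., Zemel, R., Grosse, R.: Aggregated momentum: stability through passive damping. In: *International Conference on Learning Representations* (2019)
13. Madden, L., Becker, S., Dall'Anese, E.: Bounds for the tracking error of first-order online optimization methods. *J. Optim. Theory Appl.* **189**, 437–457 (2021)
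14. Mania, H., Pan, X., Papailiopoulos, D., Recht, B., Ramchandran, K., Jordan, M.I.: Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.* **27**(4), 2202–2229 (2017)
15. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4**(5), 1–17 (1964)
16. Sahu, S., Hogan, C.J., Wells, M.T.: On the provable suboptimality of momentum SGD in nonstationary stochastic optimization (2026). arXiv:2601.12238
17. Sarkar, A., Mandal, N., Wells, M.T.: Minimax optimality of Shampoo for nonstationary stochastic optimization (2026). arXiv:2610.16923
18. Tsybakov, A.B.: *Introduction to Nonparametric Estimation*. Springer, New York (2009)
19. Xie, Y.-F., Zhang, Y.-J., Zhao, P., Zhou, Z.-H.: Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer (2026). arXiv:2602.08372
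20. Yarotsky, D.: Corner gradient descent (2025). arXiv:2504.12519
21. Yarotsky, D., Velikanov, M.: SGD with memory: fundamental properties and stochastic acceleration (2024). arXiv:2410.04228
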